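# Asymptotically Optimal Synthesis of Piecewise-Linear Amplifiers by Symmetric and Nonsymmetric Analog Networks

Claude

*Autonomous unpublished manuscript*

How many bounded linear amplifiers are needed to reproduce, at equilibrium, a continuous piecewise-linear response curve with $n$ breakpoints? The circuit of Miller and Zucker (1992) uses about $n$, and later feedforward constructions use a constant times $\sqrt n$. We determine the best constant, for exact synthesis with unrestricted real weights. With arbitrary connectivity, $\sqrt{2n}+O(\log n)$ amplifiers suffice for every curve, and almost every curve needs more than $\sqrt{2n}-1/2$. With symmetric or feedforward connectivity the corresponding bounds are $2\sqrt n+O(\log n)$ and $2\sqrt n-5/2$. The networks we construct have a single, globally stable equilibrium for each input. Thus giving up symmetry asymptotically doubles the number of breakpoints that a network can place at will. We also show that, as width and depth both grow, a layered rectifier network with $\kappa$ parameters computes every curve with $(1/2-o(1))\kappa$ breakpoints, which is best possible.

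## 1 Introduction

What does an analog network gain by being nonsymmetric? It has about twice as many adjustable conductances as a symmetric network of the same size, but it does not follow that it can use them. In this paper we exhibit a task for which it can use almost all of them.

The task comes from Miller and Zucker (1992). They showed that a network of the type studied by Hopfield (1984) is a polymatrix game when its amplifiers are linear between two bounds, so that Lemke's algorithm finds an equilibrium. To cover other response curves, their Section 5 replaces an amplifier having $n$ nonzero slopes by a circuit of $n+2$ bounded linear amplifiers. Each of these becomes a player in the game. We ask how far that count can be reduced.

The order of magnitude follows from more recent work on feedforward networks. Two hidden layers of size $O(\sqrt n)$ can fit $n$ data points (Huang 2003; Yun *et al.* 2019). Shen *et al.* (2019) do this with rectifiers so that the result is also linear between the data points, apart from a sparse set of exceptional intervals. The closest earlier result is that of Daubechies *et al.* (2022, Lemma 3.4 of the arXiv version), which has no exceptional intervals. It says that width $w$ and depth $\ell$ suffice for every curve with about $w^2\ell/12$ breakpoints. With two layers this amounts to about $\sqrt{24n}$ units, and with many layers to about 12 parameters per breakpoint.

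A breakpoint has only two degrees of freedom, its position and its change of slope. We show that two parameters per breakpoint are asymptotically enough, for every curve, even when they must be packed into the smallest network that has room for them.

| Connectivity | Almost every curve needs more than | Sufficient for every curve |
|---|---|---|
| Arbitrary | $\sqrt{2n}-1/2$ | $\sqrt{2n}+O(\log n)$ |
| Symmetric | $2\sqrt n-5/2$ | $2\sqrt n+O(\log n)$ |
| Feedforward, with skip connections | $2\sqrt n-5/2$ | $2\sqrt n+O(\log n)$ |

The lower bounds are dimension counts of a familiar kind (cf. Sontag 1997). Our main contribution is that they are attained. A count of parameters alone does not show that even an open set of curves can be reached, and we must reach all of them, however the breakpoints cluster and in whatever order the convex and concave corners occur.

We take from Shen *et al.* and Daubechies *et al.* the idea of working at two scales. Some units locate the input in a coarse grid, and each of the others contributes breakpoints in many cells of that grid. If these jobs go to separate layers, however, at least three quarters of the possible connections are idle. In our construction almost every unit does both jobs. At a typical input only $O(\log n)$ units are occupied with locating it. The rest sit almost exactly at threshold, where weak connections decide when they switch. The interference between the two jobs is then removed exactly.

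All our results concern one scalar input and the response at equilibrium. The weights are real numbers with a large dynamic range, and we make no claim about sensitivity to noise.

## 2 Overview of Paper

Section 3 defines the networks and reduces the construction to one with rectifiers. Section 4 proves the lower bounds, which hold even for arbitrarily close approximation. Section 5 builds a core network containing all but $O(\log n)$ of the units, and Section 6 extracts the exact curve from it. Section 7 counts the units and states the results as propositions.

Appendix A supplies a step needed for symmetric networks. Appendix B treats layered networks of prescribed width and depth, where the constant 12 above becomes the optimal constant 2.

## 3 Analog Networks as Amplifiers

By a *curve* we mean a continuous piecewise-linear function $f:[0,1]\to[0,1]$. Its *breakpoints* are the points of $(0,1)$ where the slope changes. The *jump* at a breakpoint is the right slope minus the left slope.

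Consider $N$ bounded linear amplifiers, or *units*, whose bias currents depend affinely on an input $x\in[0,1]$. Equation 4.4 of Miller and Zucker may be written

$$\tau_i\frac{dV_i}{dt}=-V_i+u_i,\qquad u=WV+ax+b,\qquad 0\le V_i\le1, \tag{3.1}$$

where a derivative that would carry $V_i$ out of $[0,1]$ is replaced by zero. Here $\tau_i>0$ and $W=D^{-1}T$. The matrix $T$ of signed conductances has zero diagonal, and $D$ is a positive diagonal matrix that can be set freely through the amplifier gains. The equilibria are the solutions of

$$V_i=\min\{1,\max\{0,u_i\}\},\qquad i=1,\dots,N. \tag{3.2}$$

The network is *symmetric* if $T$ can be taken symmetric. It is *feedforward* if $W$ is strictly lower triangular in some ordering of the units. It *realizes* $f$ if, for each $x$, every equilibrium has $V_N=f(x)$. Miller and Zucker also count the amplifier that supplies $x$, which would add one to our totals.

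Call the network *definite* if there is a positive diagonal matrix $D=\operatorname{diag}(d_i)$ such that

$$v^\top D(I-W)v>0\quad\text{for all }v\ne0. \tag{3.3}$$

This is a standard stability condition (cf. Forti and Tesi 1995). If $V^*$ is an equilibrium and $e=V-V^*$, then along 3.1

$$\frac{d}{dt}\,\frac12\sum_i d_i\tau_ie_i^2\le-e^\top D(I-W)e.$$

Hence a definite network has exactly one equilibrium for each $x$, and this equilibrium is globally exponentially stable for all choices of the $\tau_i$.

It is convenient to build *rectifier networks*, in which 3.2 is replaced by $V_i=(u_i)_+=\max\{0,u_i\}$. A linear complementarity problem with a positive definite matrix has a unique solution, which depends continuously on the right-hand side (Cottle *et al.* 1992). So a definite rectifier network has a unique equilibrium $V(x)$, continuous in $x$.

Suppose such a network has $V_N=f$. Choose a positive diagonal matrix $\Lambda$ with $\Lambda_{NN}=1$ so that every component of $\Lambda V(x)$ is at most 1 on $[0,1]$. Then $\Lambda V(x)$ solves 3.2 for the data $\Lambda W\Lambda^{-1}$, $\Lambda a$, $\Lambda b$. Feedforward connectivity is preserved. Replacing $D$ by $D\Lambda^{-2}$ shows that symmetry and definiteness are preserved too. It is therefore enough to construct definite rectifier networks.

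An *affine form* $\lambda[x,V]$ is an affine function of the variables $x,V_1,\dots,V_N$. Its value at equilibrium, $\lambda[x,V(x)]$, is a *signal*. We shall use the following rule repeatedly.

*Extension rule. Given a signal $r$ of a definite rectifier network, we can add a unit with output $r_+$. The old outputs are unchanged, the network stays definite, and a feedforward network stays feedforward. A symmetric network can be kept symmetric by adding two units instead of one.*

For the first part, let the new unit receive $r$ and feed nothing, and give it the entry $\mu$ in $D$. If $c$ is the vector of coefficients of $V$ in $r$, the form 3.3 gains the term $\mu v_{N+1}(v_{N+1}-c^\top v)$. It remains positive definite for small $\mu>0$. In particular, every feedforward network is definite. The symmetric case is proved in Appendix A.

## 4 A Lower Bound

Describe a curve with breakpoints $\xi_1<\dots<\xi_n$ by its $2n+2$ coordinates

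$$\xi_1,\dots,\xi_n,\ f(0),\ f(\xi_1),\dots,f(\xi_n),\ f(1). \tag{4.1}$$

For almost every curve these are algebraically independent over $\mathbb Q$. Fix such a curve, and choose two rational sample points inside each of its $n+1$ linear pieces. The $2n+2$ sample values determine the lines containing the pieces, and hence the numbers 4.1, by rational operations. The sample values are therefore algebraically independent as well.

Say that a network *follows $f$ within $\gamma$* if, for each $x$, the output $V_N$ takes finitely many equilibrium values and one of them is within $\gamma$ of $f(x)$. This allows multiple and unstable equilibria. Some finiteness condition is necessary, since a continuum of equilibria could contain every curve at once.

For a given $N$, the data $W,a,b$ are rational functions of $\kappa$ real parameters, where

$$\kappa=N^2+N,\qquad \kappa=\frac{N^2+5N}{2},\qquad \kappa=\frac{N^2+3N}{2} \tag{4.2}$$

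for arbitrary networks, symmetric networks, and feedforward networks with a given ordering, respectively.

At a sample point, the equilibria form a union of $3^N$ polytopes. These are obtained by choosing, for each $i$, one of the conditions

$$V_i=0\ge u_i,\qquad 0\le V_i=u_i\le1,\qquad V_i=1\le u_i.$$

If $V_N$ takes finitely many values, it is constant on each nonempty polytope and so equals its value at a vertex. By Cramer's rule, that value is given by one of finitely many rational functions of the $\kappa$ parameters, with rational coefficients.

Suppose $\kappa<2n+2$, and choose one such function at each sample point. There are more functions than variables, so they satisfy a nonzero polynomial relation over $\mathbb Q$. Multiply these polynomials over all choices, and over the finitely many sizes, classes and orderings with $\kappa<2n+2$. The product vanishes at every vector of sampled outputs of the networks in question. It does not vanish at the sample values of $f$, nor in some neighborhood of them.

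Consequently there is a $\gamma>0$ such that any network following $f$ within $\gamma$ has

$$\kappa\ge2n+2. \tag{4.3}$$

The same holds, with $\gamma/2$, for every curve uniformly within $\gamma/2$ of $f$. So 4.3 applies on an open set of curves of full measure. The argument also covers rectifier networks, since their equilibrium polyhedra lie in the nonnegative orthant and therefore have vertices.

## 5 The Core Network

Now let $f$ be any curve with $n\ge2$ breakpoints. We develop two versions of the construction together. The *two-sided* version is for arbitrary connectivity, and the *one-sided* version is for feedforward and symmetric connectivity.

Take a binary tree with $K$ leaves and height $L=\lceil\log_2K\rceil$, in which every internal node has two children. Number the leaves from left to right. Name each node by the word of left and right turns leading to it from the root. The length of that word is the *depth* of the node.

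Each internal node separates one pair of consecutive leaves, namely the last leaf of its left subtree and the first leaf of its right subtree. This matches the $K-1$ internal nodes with the $K-1$ consecutive pairs.

Place two units at each internal node. Number these $m=2K-2$ units in preorder: first those of a node, then those of its left subtree, then those of its right subtree. A unit is *free* at leaf $k$ if its node is not an ancestor of $k$. In the two-sided version every free unit is *usable* at $k$. In the one-sided version a free unit is usable at $k$ only if its node lies to the right of $k$.

A leaf has at most $L$ internal ancestors. So leaf $k$ has at least $2(K-1-L)$ usable units in the two-sided version, and at least $2(K-k-L)$ in the one-sided version. Let $K$ be the least integer such that

$$K-1-L\ \ge\ \begin{cases}\sqrt{n/2}&\text{(two-sided)},\\ \sqrt n&\text{(one-sided)}.\end{cases} \tag{5.1}$$

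The numbers of usable units, summed over the leaves, are at least $2K(K-1-L)$ and $(K-L)(K-1-L)$ respectively. In both versions this is at least $n$.

We can therefore divide $[0,1]$ into closed intervals of positive length, alternately *zones* $Z_1,\dots,Z_K$ and *gaps*, with two properties. Every breakpoint is interior to a zone, and $Z_k$ contains no more breakpoints than leaf $k$ has usable units. Identify zones with leaves, and write $G_v$ for the gap between the two zones that node $v$ separates. Fix $\eta>0$ so that $3\eta$ is less than the length of every zone and less than the distance from every breakpoint to every gap.

Let $S$ be the space of continuous functions that are affine on each zone and each gap. A member of $S$ may be prescribed as an arbitrary affine function on each zone, and is then determined on the gaps. Thus $\dim S=2K$.

*The units as a basis.* Associate the two units of node $v$ with the two endpoints of $G_v$, and let $t_i$ be the endpoint belonging to unit $i$. Define $p_i\in S$ to be $x-t_i$ on the zones below $v$ and zero on the other zones. It does not change sign inside any zone or gap, so

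$$B_i=(p_i)_+$$

also lies in $S$. This function equals $x-t_i$ on the zones below the right child of $v$, and vanishes on all other zones.

For any node $v$, internal or not, let $S_v\subset S$ consist of the functions that agree with a single affine function on all zones of the subtree of $v$ and vanish on the other zones. Then

$$S_v\subset\operatorname{span}\{1,\ x,\ B_j:\ j\text{ belongs to a proper ancestor of }v\}. \tag{5.2}$$

This follows by induction from the root, whose space is spanned by $1$ and $x$. The space of the right child of $v$ is spanned by the two functions $B_i$ of $v$. Each member of the space of the left child is a member of $S_v$ minus a member of the space of the right child.

The spaces of the leaves span $S$. Hence the $2K$ functions $1,x,B_1,\dots,B_m$ are a basis of $S$. For $\phi\in S$, write $\phi[x,V]$ for the unique affine form satisfying

$$\phi[x,B(x)]=\phi(x).$$

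Let $P_{ij}$ be the coefficient of $V_j$ in $p_i[x,V]$. By 5.2 it vanishes unless the node of $j$ is a proper ancestor of the node of $i$. So the network $V_i=(p_i[x,V])_+$ is feedforward, and its equilibrium is $B(x)$. On each zone, every free unit of this network receives exactly zero input.

*The units as sources of breakpoints.* Assign the breakpoints in $Z_k$ to distinct usable units, giving those with negative jumps lower-numbered units than those with positive jumps. Choose an integer $q_k\in[0,m]$ so that the former units have $i\le q_k$ and the latter have $i>q_k$.

Let $\nu_{ki}$ be the number of positions at which the word of leaf $k$ and the word of the node of $i$ both have a letter and these letters differ. It is positive exactly when $i$ is free at $k$. Put

$$c_{ki}=\nu_{ki}\,(i-q_k-\tfrac12). \tag{5.3}$$

Then $c_{ki}=0$ unless $i$ is free at $k$. If $i$ is assigned a breakpoint of $Z_k$, then $c_{ki}$ has the sign of its jump.

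Next we define a function $h_i\in S$ for each unit. It vanishes on the zones below the node of $i$. The remaining zones form two runs of consecutive zones, one on each side, either of which may be empty. On a zone $Z_k$ in one of these runs, let

$$h_i(x)=\begin{cases}s\,(x-\xi),\ \text{ where } |s|=\Delta/c_{ki},&\text{if $i$ is assigned $\xi\in Z_k$ with jump $\Delta$},\\ \pm1,&\text{if $i$ is assigned nothing in $Z_k$}.\end{cases} \tag{5.4}$$

Choose the signs from left to right so that $h_i$ has the same sign at both ends of each gap inside a run. Within a run, the only zeros of $h_i$ are then its assigned breakpoints.

The function $(s(x-\xi))_+$ has jump $|s|$ whichever sign $s$ has. Thus $\sum_ic_{ki}(h_i)_+$ has the same breakpoints and jumps as $f$ inside $Z_k$. So there is a $\psi\in S$ such that

$$f=\psi+\sum_ic_{ki}(h_i)_+\quad\text{on }Z_k,\qquad k=1,\dots,K. \tag{5.5}$$

These data will need a small adjustment. Let $\theta$ list the $n$ slopes and $n$ zeros appearing in the first line of 5.4, together with the $2K$ coordinates of $\psi$. Let $\theta^*$ be the value just chosen. From now on $\theta$ ranges over a small neighborhood of $\theta^*$, while the $c_{ki}$ stay fixed.

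*Combining the two roles.* For small $\epsilon>0$, give a unit $i$ of depth $d$ the scale $\epsilon_i=\epsilon^{L-d}$. Since $0\le d\le L-1$, we have $\epsilon^L\le\epsilon_i\le\epsilon$. The *core network* is

$$V_i=(u_i)_+,\qquad u_i=p_i[x,V]+\epsilon_i\,h_i[x,V]+\sum_jE_{ij}V_j, \tag{5.6}$$

where $E=0$ except in the symmetric case. If $H_{ij}$ denotes the coefficient of $V_j$ in $h_i[x,V]$, the weights are $W_{ij}=P_{ij}+\epsilon_iH_{ij}+E_{ij}$.

The function $h_i$ is a sum of members of the spaces $S_k$ for leaves $k$ at which $i$ is free. By 5.2, $H_{ii}=0$, so no unit is connected to itself.

In the one-sided version $H$ is strictly lower triangular. To see this, let $v$ be the node of $i$. Every ancestor of a leaf to the left of $v$ precedes $v$ in preorder, which accounts for the left run. On the right run $h_i$ is constant. That part of $h_i$ is a sum of members of spaces $S_w$, where each $w$ is the right child of a proper ancestor of $v$. By 5.2 it involves only units of proper ancestors of $v$.

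The one-sided core with $E=0$ is therefore feedforward. To make it symmetric instead, we add weak reverse connections, a device used by Xie and Seung (2003); compare also Scellier and Mishra (2023). Set

$$E_{ij}=\epsilon^{(L+1)(j-i)}\,(P_{ji}+\epsilon_jH_{ji})\quad\text{for }i<j, \tag{5.7}$$

and $E_{ij}=0$ otherwise. Then $DW$ is symmetric for $d_i=\epsilon^{(L+1)i}$.

In all three cases $W\to P$ as $\epsilon\to0$. Feedforward networks are definite and 3.3 is an open condition, so the core is definite for small $\epsilon$.

To describe its equilibrium, put

$$U_i=\frac{u_i-p_i(x)}{\epsilon_i},\qquad Y_i=\frac{V_i-B_i(x)}{\epsilon_i}.$$

Substitution in 5.6 gives

$$U=h+g+AY,\qquad A_{ij}=W_{ij}\frac{\epsilon_j}{\epsilon_i},\qquad g_i=\sum_j\frac{E_{ij}}{\epsilon_i}B_j. \tag{5.8}$$

The entries of $A$ and the coefficients of $g$ are polynomials in $(\theta,\epsilon)$ that are divisible by $\epsilon$. For the terms from $P$, this holds because $P_{ij}\ne0$ implies that $j$ has smaller depth than $i$. The terms from $H$ equal $\epsilon_jH_{ij}$. For the terms from $E$ it follows from 5.7 and $\epsilon_i\ge\epsilon^L$.

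Taking positive parts does not increase distances, so $|Y_i|\le|U_i|$. Hence 5.8 gives

$$U=h+O(\epsilon),\qquad V=B+O(\epsilon), \tag{5.9}$$

uniformly in $x\in[0,1]$ and in $\theta$ near $\theta^*$.

## 6 Exact Synthesis

We first obtain $f$ exactly away from the gaps, then obtain it near the gaps, and finally join the results.

*Away from the gaps.* Let $Z_k^\circ$ be the set of points of $Z_k$ at distance at least $\eta$ from all gaps. On $Z_k^\circ$ consider

$$y=\psi[x,V]+\sum_ic_{ki}\frac{V_i}{\epsilon_i}=\psi(x)+\sum_i(c_{ki}+\epsilon_i\psi_i)\,Y_i, \tag{6.1}$$

where $\psi_i$ is the coefficient of $V_i$ in $\psi[x,V]$. The second equality holds because $B_i=0$ on $Z_k$ whenever $c_{ki}\ne0$. We claim that for each small $\epsilon>0$ there is a $\theta(\epsilon)$ that makes $y=f$ on every $Z_k^\circ$, and that $\theta(\epsilon)\to\theta^*$.

A unit that is not free at $k$ has $|p_i|\ge\eta$ on $Z_k^\circ$. By 5.9 its input has the sign of $p_i$ there, so either $Y_i=U_i$ throughout or $Y_i=0$ throughout. A free unit has $p_i=0$, so $Y_i=(U_i)_+$. In both cases $Y=\Pi_JU$, where $J=\{i:u_i>0\}$ and $\Pi_J$ is the coordinate projection onto $J$. Thus at each point of $Z_k^\circ$, the vector $U$ equals

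$$U^J=(I-A\Pi_J)^{-1}(h+g). \tag{6.2}$$

For fixed $J$ this is affine in $x$ on $Z_k$. Its coefficients are smooth functions of $(\theta,\epsilon)$ near $(\theta^*,0)$, and it equals $h$ at $\epsilon=0$.

Since $U$ is continuous, it is piecewise linear on $Z_k^\circ$, with values and slopes close to those of $h$. An unassigned free unit therefore never switches there. For an assigned unit, $U_i$ is strictly monotone and has exactly one zero, which is close to the assigned breakpoint. The breakpoints are distinct, so the sequence of sets $J$ encountered as $x$ crosses $Z_k^\circ$ does not depend on $(\theta,\epsilon)$.

Now list the following $2n+2K$ quantities:

1. the $n$ switching points;
2. the jumps of $y$ at those points;
3. the value and right slope of $y$ at the left end of each $Z_k^\circ$.

By 6.1 and 6.2 they extend to smooth functions of $(\theta,\epsilon)$ near $(\theta^*,0)$. At $\epsilon=0$ the first group is the list of zeros in $\theta$. The second group consists of the numbers $c_{ki}|s|$, with $c_{ki}\ne0$ and $s\ne0$. The third consists of a value and a slope of $\psi$ on each zone, plus terms independent of $\psi$.

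The Jacobian with respect to $\theta$ is therefore block triangular and nonsingular at $(\theta^*,0)$. By 5.5, the listed quantities agree at that point with those of $f$. The implicit function theorem supplies a $\theta(\epsilon)$ that keeps them fixed. They determine $y$ on each $Z_k^\circ$, which proves the claim. Henceforth $\theta=\theta(\epsilon)$.

The coefficients in 6.1 depend on $k$, so we must still make $y$ available as a single signal. Given a set of zones, let $\chi\in S$ equal $-1$ on those zones and $1$ on the others. Add a unit with output $\omega=(\chi[x,V])_+$. By 5.9, for small $\epsilon$ this output is zero on the chosen zones and at least $1/2$ on the others. For any signal $r$ and any $M\ge2\max|r|$, the expression

$$(r-M\omega)_+-(-r-M\omega)_+ \tag{6.3}$$

equals $r$ on the chosen zones and zero on the others. We call this arrangement of three units a *switch*.

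For each position $d=1,\dots,L$ and each of the two letters, take the core units whose word has that letter in position $d$. Over these units form the signals $\sum V_i/\epsilon_i$ and $\sum(i-\frac12)V_i/\epsilon_i$. Switch both on in just those zones whose word has the opposite letter in position $d$. Adding the outputs of these $4L$ switches gives two signals which on $Z_k$ equal

$$r_0=\sum_i\nu_{ki}\frac{V_i}{\epsilon_i},\qquad r_1=\sum_i\nu_{ki}\,(i-\tfrac12)\frac{V_i}{\epsilon_i}.$$

Since $q_k<2^{L+1}$, a further $L+1$ switches, one for each binary digit, give a signal equal to $q_kr_0$ on $Z_k$. By 5.3,

$$y=\psi[x,V]+r_1-q_kr_0.$$

So $y$ is now a signal, at a cost of $3(5L+1)$ units.

*Near the gaps.* In a gap several units change roles, and we do not try to follow them. Instead we find a signal that is independent of what they do.

Let $G_v^+$ be the set of points within $3\eta$ of $G_v$. The curve $f$ is affine on this interval. We claim that for each depth $d=0,\dots,L-1$ there is a signal $y_d$ of the core that equals $f$ on $G_v^+$ for all internal nodes $v$ of depth $d$.

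Call a unit *inside* $v$ if its node is $v$ or a descendant of $v$, and *outside* $v$ otherwise. For small $\epsilon$, the input of each outside unit has a constant nonzero sign on $G_v^+$, independent of $\epsilon$. There are two cases.

1. The node of $i$ is a proper ancestor of $v$. Then $p_i=x-t_i$ on $G_v^+$, and $t_i\notin G_v^+$. By 5.9, $u_i$ has the sign of $p_i$.
2. The node of $i$ is neither an ancestor nor a descendant of $v$. Then both zones adjoining $G_v$ belong to the same run for $i$. On $G_v^+$, therefore, $p_i=0$ and $h_i$ is bounded away from zero. By 5.9, $u_i=\epsilon_iU_i$ has the sign of $h_i$.

Throughout $G_v^+$ the outside units thus obey a fixed system of linear equations, each of the form $V_i=u_i$ or $V_i=0$. Since $W$ is close to the strictly triangular matrix $P$, this system determines the outside outputs as affine functions of $x$ and the inside outputs. Substituting these functions into an affine form $\lambda$ gives an affine form $\Phi_v(\lambda)$ in $x$ and the inside outputs alone. The two forms define the same signal on $G_v^+$.

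Let $\Phi$ be the linear map that sends $\lambda$ to the list of forms $\Phi_v(\lambda)$, where $v$ runs over the internal nodes of depth $d$. Keeping the same choice of equations, we may define $\Phi$ at $\epsilon=0$ too, and its matrix is continuous in $\epsilon$ there. We show that at $\epsilon=0$ it is onto.

At $\epsilon=0$ we have $W=P$, so no outside unit receives input from an inside unit. The outside outputs are then affine functions of $x$ alone. They agree on $G_v^+$ with the functions $B_i$, since these satisfy the same equations there. Consider two kinds of form.

1. Let $\lambda=V_j$, with $j$ inside $v$. Then $\Phi_v(\lambda)=V_j$. For every other $w$ of depth $d$ we have $\Phi_w(\lambda)=0$, because $B_j$ vanishes on $G_w^+$.
2. Let $\lambda=\phi[x,V]$, with $\phi\in S_v$. By 5.2 this form involves only units of depth less than $d$, which are outside every $w$. Hence $\Phi_w(\lambda)$ is the affine function that agrees with $\phi$ on $G_w^+$. It is zero for $w\ne v$, and can be any affine function of $x$ for $w=v$.

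These images span the target space. So $\Phi$ is onto at $\epsilon=0$, and remains onto for small $\epsilon>0$. Choose $\lambda$ so that each $\Phi_v(\lambda)$ is the affine function of $x$ that agrees with $f$ on $G_v^+$. Its signal is the required $y_d$. This step adds no units.

*Joining the signals.* Let $\Gamma_d$ be the union of the gaps of depth $d$. Two gaps adjoining the same zone belong to distinct ancestors of that zone, so their depths differ. We may therefore define $\phi_d\in S$ as follows. On a zone adjoining a gap of depth $d$, it is the distance to that gap. On every other zone it is $3\eta$. Then

$$\min\{\phi_d(x),3\eta\}=\min\{\operatorname{dist}(x,\Gamma_d),3\eta\}.$$

By 5.9 the signal $\tilde\phi_d=\phi_d[x,V]$ differs from $\phi_d$ by less than $\eta$ when $\epsilon$ is small. Put

$$\omega_d=(\tilde\phi_d-2\eta)_+\quad(0\le d<L),\qquad \omega_L=\sum_{d<L}(2\eta-\tilde\phi_d)_+,\qquad y_L=y.$$

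This takes $L$ units, since $(2\eta-\tilde\phi_d)_+=\omega_d-\tilde\phi_d+2\eta$.

For $d<L$, we have $y_d=f$ where the distance to $\Gamma_d$ is at most $3\eta$, and $\omega_d>0$ where it is at least $3\eta$. Likewise $y_L=f$ where the distance to the gaps is at least $\eta$, and $\omega_L>0$ where it is at most $\eta$. By compactness, for large $M$ each function $y_d-M\omega_d$ is at most $f$ on all of $[0,1]$, with equality wherever $\omega_d=0$.

At every $x$ some $\omega_d$ vanishes, because $\omega_L>0$ implies $\tilde\phi_d<2\eta$ for some $d<L$. Hence

$$f=\max_{0\le d\le L}\,(y_d-M\omega_d)\quad\text{on }[0,1]. \tag{6.4}$$

Using $\max\{r,r'\}=r+(r'-r)_+$, we form this maximum with $L$ more units. One last unit has output $f_+=f$.

## 7 Complexity of Piecewise-Linear Amplifiers

The core has $2K-2$ units, and Section 6 applies the extension rule $3(5L+1)+2L+1=17L+4$ times. The total is at most $2K+17L+2$ units, or $2K+34L+6$ in the symmetric case. By 5.1, $K=\sqrt{n/2}+O(\log n)$ in the two-sided version and $K=\sqrt n+O(\log n)$ in the one-sided version. After the rescaling of Section 3 we obtain

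**Proposition 1.** *Every curve with $n\ge2$ breakpoints is realized exactly by a network of at most $\sqrt{2n}+O(\log n)$ bounded linear amplifiers with real weights. It is also realized by a symmetric network, and by a feedforward network, of at most $2\sqrt n+O(\log n)$ amplifiers. All three networks are definite, so each has a unique, globally exponentially stable equilibrium for every input. The implied constants are absolute.*

In the other direction, 4.2 and 4.3 give $(N+\frac12)^2>2n$ for arbitrary connectivity, and $(N+\frac52)^2>4n$ for the other two classes. This proves

**Proposition 2.** *Among curves with $n$ breakpoints, in the coordinates 4.1, there is an open set of full measure with the following property. For each $f$ in the set there is a $\gamma>0$ such that every network following $f$ within $\gamma$, in the sense of Section 4, has more than $\sqrt{2n}-1/2$ amplifiers. If the network is symmetric or feedforward, it has more than $2\sqrt n-5/2$. In particular these bounds hold for every network that realizes $f$.*

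Both propositions also hold for rectifier networks. Proposition 2 covers almost every strictly increasing curve, and almost every such curve that is first convex and then concave, since these families have nonempty interior.

It follows that $N$ amplifiers can realize all curves with up to $N^2/2+O(N\log N)$ breakpoints, and no more. Under symmetric or feedforward connectivity the limit is $N^2/4+O(N\log N)$. The factor of two requires feedback and nonsymmetry together, and it comes at no cost in uniqueness or stability of the equilibrium.

Our circuit may replace that of Miller and Zucker inside a larger network. Since it has one equilibrium for each input, the equilibria of the enlarged network correspond one-to-one with those of the original. Each amplifier with $n$ breakpoints then contributes $\sqrt{2n}+O(\log n)$ players to the polymatrix game. For almost every curve, no circuit realizing that one amplifier can save more than a further $O(\log n)$. We do not know whether the logarithmic term is necessary.

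## 8 Appendix A: Extending a Symmetric Network

Consider a definite rectifier network for which $Q=D(I-W)$ is symmetric. The matrix $I-W$ is similar to the symmetric matrix $D^{-1/2}QD^{-1/2}$, so its eigenvalues are real. Applying 3.3 to a real eigenvector shows that they are positive. Hence $Q$ is positive definite, and the equilibrium is the minimizer over $V\ge0$ of

$$\tfrac12V^\top QV-V^\top D(ax+b). \tag{8.1}$$

Conversely, any quadratic with a constant positive definite Hessian, whose linear coefficients are affine in $x$, defines a symmetric definite network. Take $D$ to be the diagonal of the Hessian, so that $W$ has zero diagonal.

Let $r=r[x,V]$ be an affine form, and let $c$ be its vector of coefficients of $V$. Introduce variables $z,z'\ge0$ and add to 8.1 the term

$$\mu\left[\tfrac12(z-z'-r)^2+zz'\right],\qquad\mu>0. \tag{8.2}$$

This is a version of the usual quadratic formulation of complementarity (Cottle *et al.* 1992). The term is nonnegative, and it vanishes exactly when $z=r_+$ and $z'=(-r)_+$. The sum is therefore minimized by the old equilibrium together with these values of $z$ and $z'$.

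In the new Hessian, the block for $(z,z')$ is $\mu I$, and its Schur complement is

$$Q+\mu cc^\top-2\mu cc^\top=Q-\mu cc^\top.$$

This is positive definite for small $\mu$. We have obtained a symmetric definite network with two more units, one of which has output $r_+$. The weights among the old units change, but their outputs do not.

## 9 Appendix B: Layered Networks

Consider a standard rectifier network with $\ell$ hidden layers of width $w$. The first layer reads $x$, each later layer reads only the layer before it, and the output is an affine function of the last layer. There are

$$\kappa=(\ell-1)\,w(w+1)+3w+1$$

parameters. At each rational input the output is given by one of finitely many polynomials in these parameters. By the argument of Section 4, the architecture can compute every curve with $n$ breakpoints only if $\kappa\ge2n+2$.

For the construction, note that any signal can be carried through a layer by two units, since $r=r_+-(-r)_+$. We carry $x$ through all layers.

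First consider a single interval, called a *block*, divided into $K\ge2$ zones and the gaps between them. Suppose the breakpoints in the block are interior to zones, with at most $2K$ in each. Define $S$ and $\eta$ on the block as in Section 5. Suppose one layer contains $2K$ *address units* whose outputs on the block are $(x-t_i)_+$, where the $t_i$ are the endpoints of the zones. On the block, every member of $S$ is then an affine combination of these outputs.

In the next layer place $2K$ *data units* with outputs $(h_i)_+$. Define the $h_i$ by 5.4, with all units usable in all zones, all zones forming one run, and $c_{ki}=i-q_k-\frac12$. Equation 5.5 now holds for the actual outputs, with no adjustment. Multiplication by $q_k$ takes $O(\log K)$ switches in parallel, after which we have a signal equal to $f$ on every zone.

Divide the gaps into two classes, odd and even. No zone adjoins two gaps of the same class. So for each class some member of $S$ agrees with $f$ within $3\eta$ of its gaps. Apply the joining step of Section 6 with these two classes in place of the depths. The result is a signal $F$ equal to $f$ on the whole block. Apart from the address and data units, this circuit uses $O(\log K)$ units in each of $O(1)$ layers.

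Now suppose $f$ has at most $2K^2R$ breakpoints. Distribute them among disjoint closed blocks $I_1,\dots,I_R$, ordered from left to right, with $0\in I_1$ and $1\in I_R$. Then $f$ is affine between consecutive blocks. For $j=1,\dots,R+1$, we arrange for one set of $2K$ units in layer $j+1$ to

1. act as the data units on $I_{j-1}$;
2. act as the address units on $I_j$;
3. vanish on $I_{j+1}$.

Conditions that refer to nonexistent blocks are omitted.

This is done by induction on $j$. Give unit $i$ the affine combination of the preceding set of $2K$ outputs that equals the required $h_i$ on $I_{j-1}$, or zero if $j=1$. By the third condition for the preceding layer, this combination is constant on $I_j$. Add to it a continuous piecewise-linear function of $x$ that is zero on $I_{j-1}$, makes the sum equal to $x-t_i$ on $I_j$, and is a sufficiently negative constant on $I_{j+1}$. The added functions need breakpoints only at the endpoints of these three blocks. So for all $i$ together they are supplied by $O(1)$ extra units in the preceding layer.

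We obtain piecewise-linear signals $F_j$ with $F_j=f$ on $I_j$. Since $F_j-f$ is Lipschitz, for large $M$ the function

$$F_j(x)-M\operatorname{dist}(x,I_j)$$

is at most $f$ everywhere and equals $f$ on $I_j$. Form the same expression for each interval between blocks, with the affine function that agrees with $f$ there in place of $F_j$. The maximum of all these expressions is $f$.

A running maximum that absorbs one block and one intervening interval per layer costs $O(1)$ units per layer. Only $O(1)$ block circuits occupy any given layer. The network therefore has width $2K+O(\log K)$ and depth $R+O(1)$. Given $w$ and $\ell$, we may take $K=w/2-O(\log w)$ and $R=\ell-O(1)$, which gives

**Proposition 3.** *There is an absolute constant $C$ such that, whenever $\ell>C$, $w\ge2$ and $w>C\log w$, standard rectifier networks of width $w$ and depth $\ell$, with real weights, compute every curve with at most*

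$$\tfrac12\,(\ell-C)\,(w-C\log w)^2$$

*breakpoints. They do not compute every curve with $n$ breakpoints if $2n+2>\kappa$. Hence, as $w$ and $\ell$ both tend to infinity, the largest $n$ for which they compute all curves with $n$ breakpoints is $(\frac12-o(1))\kappa$.*
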